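# The Grönwall Exponent of Assured ReLU Architectures Is Sharp Exactly from Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast an assured ReLU controller architecture must grow with the sampling period $\tau$ of its specification. Ferlez and Shoukry obtain the exponential rate $n(K_x+2K_uK_{\rm cont})$ from Grönwall's inequality, where $n$ is the state dimension and the $K$'s are Lipschitz constants of the plant and of a reference controller. Put $L=K_x+K_uK_{\rm cont}$. For at least three states and two inputs, we prove that the optimal rate of weights times depth is exactly $nL$. This holds for networks with arbitrary real weights whose gain may be almost as large as $e^{L\tau}$. In lower dimensions Grönwall's inequality is wasteful for every plant: the rate is at most $(2-c)L$ in the plane, for an absolute $c>0$, and zero on the line. With three or more states and two or more inputs, we also find the optimal rate for the bit size of an identified model, with no restriction on gain.

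## I. Introduction

An architecture is *assured* if some choice of its weights meets a closed-loop specification whenever some Lipschitz controller meets it robustly. Ferlez and Shoukry [1] construct such architectures in two steps. Grönwall's inequality converts a state tolerance $\delta$ at time $\tau$ into an exponentially smaller tolerance on the controller. A Two-Level Lattice (TLL) network then achieves this tolerance on the whole state space.

Both steps look pessimistic. A closed loop that stays in a compact set cannot keep expanding volume, so one expects few states to be maximally sensitive. An unstable linear direction, for instance, makes only a hypersurface sensitive, which accounts for the rate $(n-1)L$. Moreover, the specification inspects only the end of a sampling period. A controller might therefore commit an error early and repair it later.

We show that the first objection is valid in dimensions one and two, and that both fail from dimension three on. Our contributions are the following.

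1. For $n\ge3$ states and $m\ge2$ inputs, we give upper and lower bounds with the same rate $nL$, which also match in $\delta$ up to logarithms (Theorem 1). The lower bound rests on a converse to the Grönwall step (Lemma 3).
2. For all Lipschitz plants, we give architectures of size polynomial in $\tau$ when $n=1$, and of rate strictly below $2L$ when $n=2$ (Theorem 2).
3. For $n\ge3$ and $m\ge2$, we show that the rate $(n+m)L$ for identification in [1] is optimal for bit size, even if only closed-loop accuracy is required (Theorem 3).

Theorem 1 limits the gain of the network to slightly less than $e^{L\tau}/\delta$; the networks of [1] have gain at most $3K_{\rm cont}$. For unlimited gain we prove only the lower rate $(n-1)L$ (Proposition 1).

### A. Related Work

The closest works are [1] and its preliminary version [2], which give upper bounds only. Later sufficient sizes for predictive control [3] are also upper bounds. The same passage from field error to trajectory error is used in the approximation of flows [4], [5]. We know of no earlier determination of the optimal dependence on $\tau$.

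A second group of results concerns lower bounds. Yarotsky [6], [7] found the cost of uniformly approximating Lipschitz functions by using VC dimension, and we follow that strategy with the estimate of [8]. His results do not apply directly, because a controller that meets the specification need not approximate the reference controller. Entropy bounds are known for input-output systems [9] and for state estimation [10]. The quantity $nL$ appears in [10] as an upper bound, but for a count of trajectories.

Finally, several of our tools are borrowed. Our upper bounds use McShane's extension formula [11] and the telescoping of local errors familiar from numerical integration [12]. Our stretching and folding map is a many-fold relative of the Lozi map [13], and the use of small folds to produce fast growth at low smoothness is familiar from Yomdin's theory [14]. Planar flows have zero topological entropy [15], and divergence-free ones deform slowly [16]. We need instead a finite-time estimate that is uniform over compressible Lipschitz fields. Its proof uses the maximal-function treatment of Marcinkiewicz integrals [17].

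## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the max-norm and its operator norm, and use it for distances, diameters and balls. The median of three numbers is $\operatorname{med}$, and $\operatorname{sat}_b(t)=\operatorname{med}(-b,t,b)$ for $b\geq 0$. Minima, maxima and medians preserve a common Lipschitz bound. For an interval $I$ of length at least $2$, let
$$\chi_I(\sigma)=\min\{1,\operatorname{dist}(\sigma,\mathbb R\setminus I)\},\qquad\text{so that}\qquad \int\chi_I=|I|-1 .$$

The dimensions $n,m$ and the positive numbers $K_x,K_u,K_{\rm cont}$ are fixed. Positive constants $c,C,\delta_0,\tau_0$ depend only on them, and $c,C$ may change from line to line. We always assume $0<\delta\le\delta_0\le2^{-10}$ and $\tau\ge\tau_0$, and we set
$$L=K_x+K_uK_{\rm cont},\qquad \Gamma=e^{L\tau}/\delta .$$

### B. Dynamical Model

Let $X=[-1,1]^n$ and $U=[-1,1]^m$. A *plant* is a system $\dot x=f(x,u)$ with
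$$\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|$$
on $\mathbb R^n\times\mathbb R^m$. Its trajectory from $x$ under a Lipschitz controller $\Psi:\mathbb R^n\to U$ is $\zeta_{x\Psi}$. Following [1], $\Psi$ is *$\delta,\tau$ positively invariant* if $X$ and $(1-\delta)X$ are forward invariant and $\zeta_{x\Psi}(\tau)\in(1-\delta)X$ for all $x\in X$. A *reference controller* is a $K_{\rm cont}$-Lipschitz controller with this property.

### C. ReLU Architectures

An architecture is a feedforward graph of ReLU units with affine outputs; skip connections are allowed. If it has $W$ real parameters and $D$ layers, its *size* is $WD$. The *gain* of a network is its Lipschitz constant on $X$.

We use two standard facts. The signs of one output form a class of VC dimension
$$\mathrm{VC}\le C\,WD\log W\tag{1}$$
by [8]. Such a class induces at most $(p+1)^{\mathrm{VC}}$ sign patterns on $p$ points [18].

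## III. Problem Formulation

A specification in [1] is a transition system. We use abstract disturbance simulation in the form of [1, Remark 1], as the proofs there do. Thus $\Psi$ satisfies the specification *robustly* if, for each $x\in X$, every state within $\delta$ of $\zeta_{x\Psi}(\tau)$ is an allowed successor of $x$. A network $\Upsilon$ satisfies it if $\zeta_{x\Upsilon}(\tau)$ is always an allowed successor of $x$. The strictest specification that $\Psi$ satisfies robustly therefore demands
$$\|\zeta_{x\Upsilon}(\tau)-\zeta_{x\Psi}(\tau)\|\le\delta\qquad\text{for all }x\in X.\tag{2}$$
This gives the following quantitative version of [1, Problem 2].

**Problem 1.** Given $\Lambda\in[K_{\rm cont},\infty]$, find the least size $\mathcal S(\tau,\delta,\Lambda)$ of an architecture that, for every plant and reference controller, realizes a controller $\Upsilon$ of gain at most $\Lambda$ satisfying (2).

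In all proofs we divide $f$ by $L$ and multiply $\tau$ by $L$. We may thus assume
$$L=1,\qquad K_x=a\in(0,1),\qquad K_uK_{\rm cont}=1-a.$$

## IV. Optimal Architectures for Three or More States

**Theorem 1.** *Let $n\ge3$ and $m\ge2$. There is a $C$ such that, whenever $K_{\rm cont}\le\Lambda\le e^{-C\sqrt\tau}\,\Gamma$,*
$$e^{-C\sqrt\tau}\,\frac{\Gamma^n}{\log^2\Gamma}\ \le\ \mathcal S(\tau,\delta,\Lambda)\ \le\ C\,\Gamma^n\log\Gamma .$$
*In particular, if $\delta$ is fixed and $K_{\rm cont}\le\Lambda(\tau)\le e^{L'\tau}$ for some $L'<L$, then*
$$\lim_{\tau\to\infty}\frac1\tau\log\mathcal S(\tau,\delta,\Lambda(\tau))=n(K_x+K_uK_{\rm cont}).$$

The architecture of [1, Theorem 2] has at least $c\,\delta^{-n}e^{n(K_x+2K_uK_{\rm cont})\tau}$ parameters. So the factor $2$ in its exponent can be removed, and in this range of gains the exponent admits no further improvement.

**Remark 1.** If only $W$ is counted and $\Lambda$ exceeds a suitable constant, the limit is $nL/2$. The lower bound follows from $D\le W$. For the upper bound, [7, Theorem 2] approximates $\Psi$ on $2X$ to within $c/\Gamma$ with $O(\Gamma^{n/2})$ weights. The approximant is piecewise affine on a regular simplicial grid of mesh comparable to $1/\Gamma$ [7, Section 5.1], so its gain is bounded. After saturating its output, Grönwall's inequality gives (2).

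### A. Proof Sketch of Theorem 1

The upper bound is short (Step 1). For the lower bound, we build a closed loop that stretches every short segment in a given direction by almost $e^{L\tau}$, throughout a box of width $e^{-O(\sqrt\tau)}$ (Step 2). In that box, the plant adds any deviation from the reference control to a state coordinate. The controller cannot repair this displacement later, because the displaced state is itself an initial state in (2), with a prescribed future of its own (Step 3). The network must therefore store the reference controller on an $n$-dimensional grid, and a counting argument finishes the proof.

### B. Step 1: The Upper Bound

For a finite set $P\subset\mathbb R^n$, define $\Upsilon^P$ by
$$\Upsilon^P_i(x)=\min\Big\{1,\ \min_{p\in P}\big(\Psi_i(p)+K_{\rm cont}\|x-p\|\big)\Big\}.$$
This is a two-level lattice of affine functions, with gain at most $K_{\rm cont}$ and values in $U$. Binary trees of minima and maxima realize it in an architecture of size $O(|P|\log(2|P|))$ that depends only on $|P|$.

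**Lemma 1.** *For all $x\in\mathbb R^n$ and $t\geq 0$,*
$$\|\zeta_{x\Upsilon^P}(t)-\zeta_{x\Psi}(t)\|\le2(e^t-1)\max_{0\le t'\le t}\operatorname{dist}(\zeta_{x\Psi}(t'),P).$$

*Proof.* We have $0\le\Upsilon_i^P-\Psi_i\le2K_{\rm cont}\operatorname{dist}(\cdot,P)$. The two closed-loop fields are thus $1$-Lipschitz and differ by at most $2\operatorname{dist}(\cdot,P)$. Evaluate this difference along $\zeta_{x\Psi}$ and apply Grönwall's inequality. ∎

### C. Step 2: A Closed Loop That Is Sensitive Throughout a Box

Write $x=(s,y_1,y_2,w)$ with $w\in\mathbb R^{n-3}$. Let $\mathbf e_s$ and $\mathbf e_y$ be the unit vectors of $s$ and $y_1$. Set
$$v=\frac1{4\tau},\qquad \rho=\tau^{-2},\qquad k=\lceil\sqrt\tau\,\rceil,$$
and define $T_f,T,M,r$ by
$$e^{aT_f/2}=\frac1{8\rho},\qquad k(T+4)+1+T_f=\tau,\qquad 2M=e^{T-1},\qquad r=\frac\rho{2M}.$$
Then $T_f=O(\log\tau)$ and $T=\sqrt\tau+O(1)$. Hence
$$r=e^{-O(\sqrt\tau)},\qquad (M/4)^k=e^{\tau-O(\sqrt\tau)}.\tag{3}$$

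The coordinate $s$ is a clock of speed $v$, with reading $\sigma=s/v$. In one sampling period it runs from $\sigma_0=T_f-\tau$ to $T_f$, and $|s|\le1/4$ throughout. We call $\{\sigma_0\le\sigma\le\sigma_0+1\}$ the *test slab*.

**Stretching and folding.** Divide $[\sigma_0+3,-1]$ into consecutive intervals $I_1,I_1',I_2,\dots,I_{k-1}',I_k$ with $|I_j|=T+1$ and $|I'_j|=3$. In round $j$, let $(p,q)$ denote $(y_1,y_2)$ if $j$ is odd and $(y_2,y_1)$ if $j$ is even. Let $\Delta(p)=\operatorname{dist}(p,2r\mathbb Z)$. Define $G:\mathbb R^n\to\mathbb R^2$ through its $p$ and $q$ components:
$$(G_p,G_q)=\begin{cases}
\dfrac{\chi_{I_j}(\sigma)}{T}\big(\log M\cdot\operatorname{sat}_\rho(p),\ -\log(2M)\cdot\operatorname{sat}_\rho(q)\big),&\sigma\in I_j,\\[2mm]
\big(0,\ \tfrac12\chi_{I_j'}(\sigma)\Delta(p)\big),&\sigma\in I_j',\\[1mm]
(0,0),&\text{otherwise.}
\end{cases}$$
Then $\|G\|\le\rho$, and $G$ has Lipschitz constant at most $1-1/T+\rho/v\le1$.

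**The plant.** Let $\kappa=\min\{K_{\rm cont},a/K_u\}$. Let $g:\mathbb R^n\to\mathbb R$ be any $\kappa$-Lipschitz function that vanishes outside the test slab. For $i=1,2$, put
$$f_i^0=aG_i(x)+\operatorname{sat}_{\rho\chi_{[\sigma_0+2,\,0]}(\sigma)}(K_uu_i)+\mathbf 1_{i=1}\min\big\{K_u|u_1-g(x)|,\ \rho\chi_{[\sigma_0-1,\,\sigma_0+2]}(\sigma)\big\}.\tag{4}$$
With $s_-=\max\{-s,0\}$, put
$$f_i^1=\operatorname{med}\big(f_i^0,\ \tfrac a2(y_i-s_-),\ \tfrac a2(y_i+s_-)\big).\tag{5}$$
Finally, let $\bar f=(v,f_1^1,f_2^1,0)$ and define the plant coordinatewise by
$$f_l=\operatorname{med}\big(\bar f_l,\ a(-\tfrac12-x_l),\ a(\tfrac12-x_l)\big),\qquad l=1,\dots,n.\tag{6}$$

To check the Lipschitz constants, cut the state space at $\sigma=\sigma_0+2$, $\sigma_0+3$ and $-1$. On each of the four slabs, at most one term of (4) depends on $x$, with constant at most $a$; here we use $\rho/v\le a$. At most one term depends on $u$, with constant at most $K_u$. By continuity, (4) has constants $(a,K_u)$ globally. The medians preserve them, so $f$ is a plant.

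The medians have the following effects.

- The median (5) leaves $f_i^0$ unchanged if $\sigma\le-1$, $|y_i|\le2\rho$ and $|f_i^0|\le\rho$, because $2\rho\le av/2$.
- On the forward invariant half-space $s\ge0$, (5) makes $f$ independent of $u$.
- The median (6) leaves $\bar f_l$ unchanged if $|x_l|\le1/4$ and $|\bar f_l|\le a/4$.
- Where $|x_l|\ge1/2$, (6) gives $\frac d{dt}|x_l|\le-a(|x_l|-\frac12)$. So every controller is $\delta,\tau$ positively invariant.

**The reference controller.** Let
$$\Psi=(K_{\rm cont}G_1+g,\ K_{\rm cont}G_2,\ 0,\dots,0).$$
It is $K_{\rm cont}$-Lipschitz, since $g$ and $G$ are supported in disjoint slabs. It takes values in $U$, since $|g|\le\kappa v$ and $\|G\|\le\rho$. Substituting it into (4) gives $f^0=aG+(1-a)G=G$. The closed-loop flow $\varphi^t$ therefore does not depend on $g$.

**Lemma 2.** *Let $S$ be a segment of length $\ell$, parallel to $\mathbf e_y$, in the set*
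$$\{\sigma=\sigma_0,\ |y_1|\le2r,\ |y_2|\le\rho,\ \|w\|\le1/4\}.$$
*Then $\operatorname{diam}\varphi^\tau(S)\ge\min\{(M/4)^k\ell,\ 1/64\}$.*

*Proof.* While $\sigma\le-1$ and $\|y\|\le\rho$, we have $\dot\sigma=1$, $\dot y=G$ and $\dot w=0$. Suppose a round starts with $|p|\le2r$ and $|q|\le\rho$. Its stretch and its fold act by
$$(p,q)\mapsto\Big(Mp,\ \frac q{2M}\Big)\mapsto\Big(Mp,\ \frac q{2M}+\Delta(Mp)\Big).$$
Both coordinates stay in $[-\rho,\rho]$, and the second ends in $[-2r,2r]$. The starting condition thus holds in the next round, where the roles are exchanged.

Call a segment *regular* if its $q$-extent is at most twice its $p$-extent. The segment $S$ is regular. The stretch takes a regular segment of $p$-extent $\ell'$ to one of $p$-extent $M\ell'$ and slope $|dq/dp|\le M^{-2}$. The corners of $\Delta$ are $r$ apart, so $\Delta$ is affine on a subsegment of $p$-extent $b=\frac12\min\{M\ell',r\}$. After the fold, this subsegment has $q$-extent at least $(1-M^{-2})b\ge b/2$. It is therefore regular for the next round, with new $p$-extent at least $\frac14\min\{M\ell',r\}$.

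Since $M\ge4$, induction gives extent at least $\min\{(M/4)^{k-1}\ell,\ r/4\}$ at the start of round $k$. After the last stretch, two image points differ in some $y_i$ by at least $\min\{(M/4)^k\ell,\ \rho/8\}$.

For $\sigma\ge-1$, (5) gives the scalar equations
$$\dot y_i=\operatorname{med}\big(0,\ \tfrac a2(y_i-s_-),\ \tfrac a2(y_i+s_-)\big).$$
The right side has modulus at most $\frac a2|y_i|$. Hence $|y_i|\le\rho e^{a(1+T_f)/2}<1/4$ up to $\sigma=T_f$, and (6) is inactive. The right side is also nondecreasing in $y_i$, so differences do not shrink. On $0\le\sigma\le T_f$ they are multiplied by $1/(8\rho)\geq 1$, which proves the claim. ∎

### D. Step 3: A Converse to the Grönwall Step

Put $\varepsilon=8\delta(M/4)^{-k}$. By (3), $e^{-C\sqrt\tau}\Gamma\le1/\varepsilon\le\Gamma$, and $\varepsilon/r\to0$ as $\tau\to\infty$, uniformly in $\delta$.

**Lemma 3.** *Let $\Upsilon$ be any Lipschitz controller satisfying (2) for the above $f$ and $\Psi$. Let $x$ have $\sigma=\sigma_0$ and all other coordinates in $[0,r]$. Then, for $0\le t\le1$, the trajectory $\zeta=\zeta_{x\Upsilon}$ satisfies*
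$$\zeta(t)=x+vt\,\mathbf e_s+d(t)\,\mathbf e_y,\qquad d(t)=\int_0^t\min\big\{K_u|\Upsilon_1(\zeta(t'))-g(\zeta(t'))|,\ \rho\big\}\,dt',$$
*and $d(1)\le\varepsilon$.*

*Proof.* In the test slab only the last term of (4) is present. It keeps $|y_1|\le r+\rho\le2\rho$, so both medians are inactive. This proves the formula.

Fix $t\in[0,1]$ and let $x'=x+d(t)\mathbf e_y$. The reference flow moves $x'$ through the slab by translation, so $\zeta(t)=\varphi^t(x')$. Applying (2) to the initial state $\zeta(t)$ gives
$$\|\zeta(\tau+t)-\varphi^{\tau+t}(x')\|\le\delta .$$
From time $\tau$ on, $\zeta$ lies in $s\ge0$, where the input has no effect. Hence $\zeta(\tau+t)=\varphi^t(\zeta(\tau))$. Since $\varphi^{-t}$ is $e$-Lipschitz, we obtain $\|\zeta(\tau)-\varphi^\tau(x')\|\le e\delta$. Applying (2) to the initial state $x$ now gives
$$\|\varphi^\tau(x')-\varphi^\tau(x)\|\le(1+e)\delta\le4\delta .$$

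As $t$ varies, $x'$ covers a segment starting at $x$ of length $\ell=\min\{d(1),r\}$. Its image has diameter at most $8\delta<1/64$. Lemma 2 gives $\ell\le\varepsilon<r$, so $d(1)\le\varepsilon$. ∎

### E. Proof of Theorem 1

For the upper bound, choose a grid $P$ of $O(\Gamma^n)$ points that is within $1/(2\Gamma)$ of every point of $X$. Lemma 1 gives (2).

For the lower bound, let $\eta=80\varepsilon/(K_u\kappa)\ge\varepsilon$. Pack the box $[v\sigma_0,v\sigma_0+v]\times[0,r]^{n-1}$ with a grid of cubes of side $4\eta$. There are $\lfloor r/(4\eta)\rfloor^{n-1}$ rows parallel to $\mathbf e_s$, each with $J=\lfloor v/(4\eta)\rfloor$ cubes. Let $N$ be the total number of cubes. By (3),
$$J\ge e^{-C\sqrt\tau}\Gamma,\qquad e^{-C\sqrt\tau}\Gamma^n\le N\le\Gamma^n .$$

For $\omega\in\{\pm1\}^N$, let $g_\omega=\omega_Q\,\kappa\min\{\eta,\operatorname{dist}(\cdot,\partial Q)\}$ on each cube $Q$, and let $g_\omega=0$ elsewhere. This function is $\kappa$-Lipschitz. It equals $\omega_Q\kappa\eta$ within distance $\eta$ of the center $c_Q$. An architecture as in Problem 1 contains a network $\Upsilon^\omega$ of gain at most $\Lambda$ that satisfies (2) for $g=g_\omega$. We show that its signs on a fixed finite set nearly determine $\omega$.

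Put $h=\kappa\eta/(2\Lambda)$ and $H=\lfloor\varepsilon/h\rfloor=\lfloor K_u\Lambda/40\rfloor$. With the constant in the theorem large enough, we have $\Lambda\le J$ and $H\le J/100$. The *test points* are
$$c_Q+ih\,\mathbf e_s+jh\,\mathbf e_y,\qquad i,j\in\mathbb Z,\quad |i|\le\eta/h,\quad 0\le j\le H .$$
There are at most $CJ$ values of $i$, and fewer than $N^4$ test points in all.

Fix a row and follow the trajectory of Lemma 3 that starts on its axis. For $|\theta|\le\eta$, it passes through a point $c_Q+\theta\mathbf e_s+d\,\mathbf e_y$ with $0\le d\le\varepsilon$, where $g_\omega=\omega_Q\kappa\eta$. Call $(Q,\theta)$ *bad* if $|\Upsilon_1^\omega-g_\omega|\ge\kappa\eta/2$ at that point.

At a bad point, $\dot d\ge\min\{40\varepsilon,\rho\}=40\varepsilon$. By Lemma 3, bad points occupy time at most $1/40$, and hence $s$-length at most $v/40$. Averaging over $\theta$, we find one offset with at most $v/(80\eta)\le J/10$ bad cubes.

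Round this offset, and the corresponding values of $d$, toward zero to multiples of $h$. This changes $\Upsilon_1^\omega$ by at most $\Lambda h=\kappa\eta/2$. We obtain one test point in each cube of the row, and $\Upsilon_1^\omega$ has sign $\omega_Q$ there except in at most $J/10$ cubes.

These test points share the index $i$, and their indices $j$ are nondecreasing along the row. The number of such sequences is at most
$$CJ\binom{J+H}{H}\le CJ\,(101e)^{J/100}\le2^{J/4}.$$
The number of subsets of at most $J/10$ cubes is at most $2^{J/2}$. A given sign pattern on the test points thus leaves at most $2^{3J/4}$ possibilities for $\omega$ in each row, and at most $2^{3N/4}$ in all.

The architecture therefore induces at least $2^{N/4}$ patterns on fewer than $N^4$ points. It follows that $\mathrm{VC}\ge N/(16\log_2N)$. Either $W\ge N$, or (1) gives $WD\ge cN/\log^2N$. ∎

### F. Networks of Unlimited Gain

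The gain bound entered only in the rounding above. A single unstable direction gives a weaker bound that does not need it.

**Proposition 1.** *For $n\ge2$ and $m\ge1$, we have $\mathcal S(\tau,\delta,\infty)\ge c\,(\Gamma/\tau)^{n-1}/\log\Gamma$.*

*Proof.* Write $x=(y,w)\in\mathbb R\times\mathbb R^{n-1}$ and apply (6) to $\bar f=(ay+K_uu_1,0)$. Let $\lambda=1-(1-a)/\tau$. Define $b$ by $(1-a)b(e^{\lambda\tau}-1)/\lambda=2\delta$, so that $b\le C/\Gamma$.

Take a grid of spacing $2\tau b$ in $[-\frac14,\frac14]^{n-1}$. Any assignment of values $\pm b$ on it extends to a $(1/\tau)$-Lipschitz function $g(w)$. Use the reference controller
$$\Psi_1=\operatorname{sat}_1\big(K_{\rm cont}((1-1/\tau)y+g(w))\big),$$
with the other inputs zero. From $(0,w)$, with $w$ on the grid, we get $\dot y=\lambda y\pm(1-a)b$ and $y(\tau)=\pm2\delta$. No saturation is active if $\delta_0$ is small.

Under any network, $w$ stays fixed and $y$ solves a scalar autonomous equation. So (2) forces $\Upsilon_1(0,w)$ to have the sign of $g(w)$. The grid is shattered, and (1) applies. ∎

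## V. Smaller Architectures for One or Two States

Step 2 used a clock and two further coordinates. With fewer than three states, the rate $nL$ cannot be reached by any construction.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $m$,*
$$\mathcal S(\tau,\delta,K_{\rm cont})\le\begin{cases}C\,\tau^2\delta^{-1}\log^2\Gamma,&n=1,\\ C\,e^{-c_0L\tau}\,\Gamma^2\log\Gamma,&n=2.\end{cases}$$

We place the points of $P$ densely only where the flow is sensitive. In the plane, the following estimate shows that such places are rare. Its proof is deferred to the Appendix. Let $Y=[-82,82]^n$.

**Proposition 2.** *There are absolute constants $c_1,C>0$ with the following property. If a $1$-Lipschitz field on $\mathbb R^2$ vanishes outside $[-5,5]^2$, then its flow satisfies*
$$\int_Y\|\nabla\varphi^t\|\,dx\le Ce^{(1-c_1)t}\qquad\text{for all }t\ge0.$$

Let $F(x)=f(x,\Psi(x))$. Since $X$ is forward invariant, Brouwer's theorem gives a zero of $F$ in $X$. Hence $\|F\|\le3$ on $2X$. Replace each $F_l$ by $\operatorname{sat}_{\max\{5-\|x\|,0\}}(F_l)$. The new field is $1$-Lipschitz, agrees with the old one on $2X$, and vanishes outside $5X$. In this section $\varphi^t$ denotes its flow.

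Put $\delta'=\delta/\lceil\tau\rceil$. Let $\operatorname{rad}(x)$ be the largest radius such that
$$\|x'-x\|\le\operatorname{rad}(x)\quad\Longrightarrow\quad\|\varphi^t(x')-\varphi^t(x)\|\le\delta'\ \text{ for all }t\in[0,\tau].$$
Grönwall's inequality gives $\operatorname{rad}(x)\ge\delta'e^{-\tau}$.

**Lemma 4.** *If $\operatorname{dist}(x,P)\le\operatorname{rad}(x)/10$ for all $x\in2X$, then $\Upsilon^P$ satisfies (2).*

*Proof.* Fix $x\in X$. Let $t_j=j\tau/\lceil\tau\rceil$ and $\gamma_j(t)=\varphi^{t-t_j}(\zeta_{x\Upsilon^P}(t_j))$. We prove by induction that $\|\gamma_{j+1}-\gamma_j\|\le\delta'$ on $[t_{j+1},\tau]$. Summing these bounds at $t=\tau$ gives (2).

By the earlier bounds, $\gamma_j$ stays within $\delta$ of $\gamma_0$ on $[t_j,\tau]$. There it lies in $2X$ and is a trajectory of the original closed loop. Let $t_*$ maximize $\operatorname{dist}(\gamma_j(t),P)$ on $[t_j,t_{j+1}]$. Apply Lemma 1 on this interval, and then flow back from $t_{j+1}$ to $t_*$. This gives
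$$\|\gamma_{j+1}(t_*)-\gamma_j(t_*)\|\le\frac{2e(e-1)}{10}\operatorname{rad}(\gamma_j(t_*))\le\operatorname{rad}(\gamma_j(t_*)).$$
The definition of $\operatorname{rad}$ completes the induction. ∎

*Proof of Theorem 2.* Start from $2X$, and subdivide a cube of side $\ell$ dyadically whenever it contains a point $x$ with $\operatorname{rad}(x)<10\ell$. Only cubes with $\ell>\delta'e^{-\tau}/10$ are subdivided. The centers of the final cubes form a set $P$ as in Lemma 4.

Consider a subdivided cube and such a point $x$. Some $x'$ within $10\ell$ of $x$ separates from it by more than $\delta'$ at a time $t\le\tau$. At time $j=\lfloor t\rfloor$, the separation exceeds $\delta'/e$. We claim that
$$\int_{B(x;20\ell)}\|\nabla\varphi^j\|\ge\ell^{\,n-1}\delta'/e.\tag{7}$$
For $n=1$ this is immediate. For $n=2$, take $10\ell<b<20\ell$. The image of $\partial B(x;b)$ under the homeomorphism $\varphi^j$ encloses both image points, so it has length at least $\delta'/e$. Integrating over $b$ gives (7).

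For a fixed $\ell$, the balls in (7) lie in $Y$ and have bounded overlap. Put $V=\sup_{0\le t\le\tau}\int_Y\|\nabla\varphi^t\|$. Summing over the at most $\tau+1$ values of $j$, we see that at most $C\tau V\ell^{1-n}/\delta'$ cubes of side $\ell$ are subdivided.

If $n=1$, then $\varphi^t$ is an increasing bijection of $Y$, so $V=|Y|$. There are $O(\log\Gamma)$ side lengths, and hence $|P|\le C\tau^2\delta^{-1}\log\Gamma$.

If $n=2$, Proposition 2 and a geometric sum give $|P|\le C\tau^3e^{-c_1\tau}\Gamma^2$. We take $c_0=c_1/2$.

Both bounds are independent of $f$ and $\Psi$, and the points of $P$ enter only as parameters. Repeating points if necessary, one architecture serves all instances. ∎

## VI. Extension: System Identification

Call a model $\hat f$ *faithful* to a plant $f$ if, under every reference controller for $f$, the two closed-loop time-$\tau$ maps differ by at most $\delta$ on $X$. Closeness of these maps is what transfers specifications in [1, Theorem 3].

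A faithful model can be stored in $O(\Gamma^{n+m}\log\Gamma)$ bits, by recording rounded values of $f$ on a grid of mesh $c/\Gamma$ in $2X\times U$ and interpolating. These values are bounded whenever a reference controller exists, since $f$ then has a zero in $X\times U$. The exponent is optimal for every class of models.

**Theorem 3.** *Let $n\ge3$ and $m\ge2$. If a family of $2^B$ models contains a faithful model of every plant, then $B\ge e^{-C\sqrt\tau}\,\Gamma^{n+m}$.*

*Proof.* Let $\kappa_1=\min\{a,K_u\}$, $\kappa_2=\min\{1,K_{\rm cont}\}$ and $\eta=80\varepsilon/(\kappa_1\kappa_2)$. Pack the box $[v\sigma_0,v\sigma_0+v]\times[0,r]^{n+m-1}$ of $(x,u)$-space with a grid of cubes of side $4\eta$. There are $N\ge e^{-C\sqrt\tau}\Gamma^{n+m}$ of them, in rows of $J=\lfloor v/(4\eta)\rfloor$.

For $\omega\in\{0,1\}^N$, define a plant $f_\omega$ by replacing the minimum in (4) with a new function. This function equals $\kappa_1\operatorname{dist}((x,u),\partial Q)$ on each cube with $\omega_Q=1$, and vanishes elsewhere.

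A greedy choice gives at least $2^{N/2}$ strings at pairwise Hamming distance at least $N/10$. It suffices to show that no model is faithful to two of the corresponding plants, $f_\omega$ and $f_{\omega'}$. After possibly exchanging the strings, some row has at least $J/20$ cubes with $\omega_Q=0$ and $\omega_Q'=1$. Call these cubes *selected*.

Let $(x,\bar u)$ be the point of the row's axis with $\sigma=\sigma_0$. Let $b(s)$ be the distance from $s$ to the complement of the open $s$-intervals of the selected cubes. For $\theta\in[0,\kappa_2]$, define
$$\Psi^\theta=\bar u+(\theta b(s)-2\eta,0,\dots,0)\qquad\text{for }\sigma\le\sigma_0+1 .$$
Let $\Psi^\theta$ return linearly to zero on $\sigma_0+1\le\sigma\le\sigma_0+2$, and equal $(K_{\rm cont}G,0)$ afterwards. Since $r/v\le K_{\rm cont}$, it is a reference controller for both plants.

Under $f_\omega$, the pair of state and input enters the interiors of selected cubes only. So the trajectory from $x$ ends at $\varphi^\tau(x)$, where $\varphi^t$ is the flow of Section IV. Under $f_{\omega'}$, the coordinate $y_1$ rises in the test slab by some $d(\theta)\le2\eta\le r$. The trajectory then ends at $\varphi^\tau(x+d(\theta)\mathbf e_y)$.

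The function $d$ is continuous, with $d(0)=0$. We claim that $d(\kappa_2)\ge\varepsilon$. This is clear if $d(\kappa_2)\ge\eta$. Otherwise $\dot y_1\ge\kappa_1\kappa_2\eta=80\varepsilon$ over the middle half of each selected cube, for a total time of at least $(J/20)(2\eta/v)\ge1/80$. This proves the claim.

By Lemma 2, the end points under $f_{\omega'}$ form a set of diameter at least $8\delta$. For some $\theta$, the two plants therefore end at least $4\delta$ apart, and no model is within $\delta$ of both. Hence $B\ge N/2$. ∎

## VII. Conclusion

With at least three states and two inputs, the exponential cost of assurance comes from the problem itself. A Lipschitz plant can turn a tolerance $\delta$ at time $\tau$ into a tolerance of nearly $\delta e^{-L\tau}$ across an $n$-dimensional box. With fewer states it cannot, and adaptive architectures are exponentially smaller.

We leave three cases undetermined. For $n=2$, the rate lies between $L$ and $(2-c_0)L$. For $n\ge3$ with a single input, and for $n\geq 3$ with unlimited gain, it lies between $(n-1)L$ and $nL$. The plants in Theorem 1 are also not affine in the input, so control-affine plants may admit a smaller rate.

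## Appendix: Proof of Proposition 2

All constants here are absolute. Mollification preserves the Lipschitz constant, and $\int_Y\|\nabla\varphi^t\|$ is lower semicontinuous under uniform convergence of flows. We may therefore assume that the field $F$ is smooth and supported inside $Y$. Let $\nu=\|F\|$ and $\Omega=\{\nu>0\}$. We first show that few trajectories gain speed exponentially.

**Lemma 5.** *The set $E_t=\{x\in\Omega:\nu(\varphi^t(x))\ge e^{t/2}\nu(x)\}$ has area at most $Ce^{-ct}$.*

*Proof.* We may assume that $t$ is large. Define
$$\mu(x)=\int_\Omega\mathbf 1\{\|x-y\|\le23\,\nu(y)\}\,\nu(y)^{-2}\,dy .$$
Let $p\ge2$ have conjugate exponent $p'$. The Hardy–Littlewood maximal operator $\mathcal M$ over centered squares has norm at most $Cp$ on $L^{p'}$. For $\psi\ge0$, Tonelli's theorem and Hölder's inequality give
$$\int\mu\psi\le46^2\int_Y\mathcal M\psi\le C_1p\,\|\psi\|_{L^{p'}}.$$
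Thus $\|\mu\|_{L^p}\le C_1p$.

Let $x\in E_t$ and $q=\lfloor t/(2\log4)\rfloor\ge t/4$. For $0\le j\le q$, let $t_j\le t$ be the first time the speed reaches $\nu_j=4^j\nu(x)$, and let $y_j=\varphi^{t_j}(x)$. Then
$$\sum_{j=1}^q\frac{\|y_j-x\|}{\nu_j}\le\sum_{j=1}^q\sum_{i=1}^j4^{i-j}(t_i-t_{i-1})\le\frac43t\le\frac{16}3q .$$
So at least $q/2$ of the indices $1\le j\le q$ satisfy $\|y_j-x\|\le11\nu_j$.

On the open ball $B(y_j;\nu_j/2)$, which has area $\nu_j^2$, we have $\nu_j/2<\nu<3\nu_j/2$. These balls are therefore disjoint. Each of the indices just found contributes at least $4/9$ to $\mu(x)$, so $\mu(x)\ge t/18$. Chebyshev's inequality gives $|E_t|\le(18C_1p/t)^p$. Choose $p=t/(18eC_1)$. ∎

Write $|\cdot|$ for the Euclidean norm of a vector. For $x\in\Omega$ and $t\in\mathbb R$, let
$$A_t(x)=\frac{|F(\varphi^t(x))|}{|F(x)|}.$$
Grönwall's inequality gives $A_t^{\pm1}\le\sqrt2\,e^{|t|}$. Splitting $\Omega$ into $E_t$ and its complement, for both $F$ and $-F$, we obtain
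$$\int_\Omega A_{\pm t}\le Ce^{(1-c)t}\qquad(t\ge0).\tag{8}$$

Almost everywhere outside $\Omega$ we have $\nabla F=0$, so $\nabla\varphi^t$ is the identity. On $\Omega$, use the orthonormal frame $\xi=F/|F|$, $\xi^\perp$ along each trajectory. The variational equation is triangular in this frame, and it gives
$$\nabla\varphi^t=\begin{pmatrix}A_t&B_t\\0&N_t\end{pmatrix},\qquad N_t=\frac{\det\nabla\varphi^t}{A_t},\qquad B_t=\int_0^t\beta_s\,N_s\,\frac{A_t}{A_s}\,ds .$$
Here $\beta_s=\xi\cdot(\nabla F)\xi^\perp+\xi^\perp\cdot(\nabla F)\xi$, evaluated at $\varphi^s(x)$, so $|\beta_s|\le2\sqrt2$.

Each $\varphi^s$ is a diffeomorphism of $\Omega$. Changing variables and using (8) gives
$$\int_\Omega N_s=\int_\Omega A_{-s}\le Ce^{(1-c)s}.$$
This and (8) bound the diagonal entries.

For the remaining entry we have two estimates. First, $A_t/A_s\le\sqrt2\,e^{t-s}$ gives
$$\int_\Omega N_s\frac{A_t}{A_s}\le Ce^{t-cs}.$$
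Second, $N_s\le\sqrt2\,e^s\det\nabla\varphi^s$ and $A_t/A_s=A_{t-s}\circ\varphi^s$ give
$$\int_\Omega N_s\frac{A_t}{A_s}\le\sqrt2\,e^s\int_\Omega A_{t-s}\le Ce^{t-c(t-s)}.$$
Use the first estimate for $s\ge t/2$ and the second for $s\le t/2$. Then $\int_\Omega|B_t|\le Cte^{(1-c/2)t}$, and the proposition follows with $c_1=c/4$. ∎
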